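# Estimating the Noise Level of a Signature From Its Ink

Claude

*Autonomous unpublished manuscript*

In McKeague's model for off-line signatures, the pen follows a planar curve whose curvature is perturbed by white noise of level $\sigma$. A round pen of radius $r$ leaves on the page the $r$-neighborhood of this curve. We determine how accurately $\sigma$ can be estimated when $r$ is known and this set is recorded with an arbitrary error of at most $\delta$ in Hausdorff distance. Suppose that $\sigma$ lies in a compact interval of positive numbers, the curvature lies in an $L^2$ ball, and the starting point and direction are known. Then the minimax rate in probability is $\max\{\delta^{1/4},(r^3\delta)^{1/7}\}$, uniformly over $0\le r\le1$, and it is $\delta^{1/7}$ for $r\ge1$. The loss of accuracy occurs because a pen of positive radius touches the edge of the ink only at a set of times of Hausdorff dimension $1/2$. We also show that, for a thin pen and a nearly straight stroke with no underlying curvature, these times form the range of an inverse Gaussian subordinator outside an event of probability $O(r^{1/2})$.

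KEY WORDS: Burgers turbulence; Malliavin calculus; Minimax rate; Parallel set; Signature verification; Subordinator.

## 1. INTRODUCTION

A signature on paper occupies a region, although it is usually analyzed as a curve. The distinction hardly matters for the overall shape of a letter. It matters a great deal for the tremor of the hand, because the pen covers most of its own small movements with ink. This article studies how much information about the tremor survives.

McKeague (2005) modeled a smooth segment of a signature as a curve whose curvature is a time-warped baseline function plus white noise of level $\sigma$. Curves of this kind were used in computer vision by Mumford (1994). In McKeague's analysis of Shakespeare's signature, the verdict on a modern forgery depends on $\sigma$: the $p$ value is .033 for $\sigma=.15$ and exceeds .05 for $\sigma=.2$. The quadratic variation of the velocity determines $\sigma$ in principle. McKeague reported serious bias in estimates based on curves extracted from images, however, and he treated $\sigma$ as a tuning parameter. The thickness of the stroke was left out of the model.

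We ask whether the ink determines $\sigma$ at all and, if so, how finely it must be recorded to achieve a given accuracy. We find that it does, but that thickness changes the rate of convergence. When the image has worst-case error $\delta$, the optimal rate is $\delta^{1/4}$ for a pen of zero width and $\delta^{1/7}$ for a round pen of any fixed, known, positive radius $r$. The transition begins when $r$ is of order $\delta^{1/4}$. Our upper and lower bounds agree up to constant factors for all $r$ and $\delta$.

Estimation of the scale of a rough path from imperfect data has a large literature. With $n$ noisy observations of a diffusion, the optimal rate is $n^{-1/4}$ for Gaussian errors (Gloter and Jacod 2001) and $n^{-1/3}$ for one-sided errors (Bibinger, Jirak, and Reiß 2016). In those problems every part of the path is eventually seen, whereas here almost all of it stays hidden even in a perfect image. Genovese, Perone-Pacifico, Verdinelli, and Wasserman (2012) recovered a filament from a thickened version of it, under a curvature bound that white noise violates. In biophysics the same random curve is called a wormlike chain, and its stiffness is estimated from images (e.g., Valdman, Atzberger, Yu, Kuei, and Valentine 2012). We know of no earlier identifiability result or rate for $\sigma$ that allows for thickness.

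The closest mathematical work concerns the inviscid Burgers equation with Brownian initial velocity, which amounts to sliding a parabola along the graph of integrated Brownian motion. Sinai (1992a) showed that the contact set has dimension $1/2$. Carraro and Duchon (1998) and Bertoin (1998) identified the underlying subordinator, and Menon and Srinivasan (2010) proved a Markov property for general convex fluxes. The explicit law relies on the symmetries of parabolas, so it does not apply directly to a disk rolling along a curve parameterized by arc length. We extend Bertoin's argument and transfer it to disks by an anticipating change of variables. The lower bound needs a separate argument, which shows that the hidden parts of the path contribute nothing to the score.

Section 2 sets up the model, states the results, and describes the estimators. Section 3 gives the consequences for forgery detection, and Section 4 discusses limitations. The proofs are in the Appendix.

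## 2. STATISTICAL MODEL

### 2.1 Preliminaries

Identify the plane with $\mathbb C$, with Euclidean inner product $\langle\cdot,\cdot\rangle$. For a nonempty compact set $A$, let $A^r$ be the set of points within distance $r$ of $A$. The Hausdorff distance $d_H(A,B)$ is the least $\delta$ such that $A\subset B^\delta$ and $B\subset A^\delta$. We have $(A^r)^s=A^{r+s}$ and $d_H(A^r,B^r)\le d_H(A,B)$.

The path of the pen is

$$\alpha(t)=\int_0^te^{i\theta(s)}\,ds,\qquad \theta(t)=\int_0^t\kappa(s)\,ds+\sigma W(t),\qquad t\in[0,\tau],\tag{1}$$

where $W$ is a standard Brownian motion. This is McKeague's model, registered to start at the origin in the horizontal direction. We fix $\tau$, $M$, and $0<\sigma_-<\sigma_+$, and assume that $\sigma\in[\sigma_-,\sigma_+]$ and $\|\kappa\|_{L^2}\le M$. The curvature $\kappa$ is otherwise unknown, so it may be any time-warped version of a uniformly bounded baseline. The letters $C$ and $c$ denote positive constants that do not depend on $\sigma$, $\kappa$, $r$, or $\delta$.

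### 2.2 Observation Model

The *ink* left by a pen of radius $r\ge0$ is $I_r=\alpha([0,\tau])^r$. A *$\delta$-image* is any compact set $\hat I$ with $d_H(\hat I,I_r)\le\delta$. This allows for pixelation and irregular absorption of ink without specifying a distribution for either.

An estimator is a function $\hat\sigma$ of $\hat I$, which may depend on $r$ and $\delta$. Its error is

$$\operatorname{err}(\hat\sigma)=\sup\{|\hat\sigma(\hat I)-\sigma|:d_H(\hat I,I_r)\le\delta\}.$$

Probabilities involving such suprema are outer probabilities. For $0<\delta\le1$, put

$$R=\min\{1,\max(r,\delta^{1/4})\},\qquad h=(\delta^2/R)^{1/7},\qquad \Delta=(R^3\delta)^{1/7}.\tag{2}$$

These quantities satisfy

$$\Delta=\sqrt{Rh}=\delta/h^3,\qquad h\le\delta^{1/4}\le\Delta\le R.\tag{3}$$

**Theorem 1.**

(a) For each $\gamma>0$ there is a constant $C$ such that, for all $r\ge0$ and $0<\delta\le1$, some estimator satisfies
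$$\sup_{\sigma,\kappa}P\{\operatorname{err}(\hat\sigma)>C\Delta\}\le\gamma.$$

(b) There is a constant $c$ such that, for all $r\ge0$ and $0<\delta\le1$, every estimator satisfies
$$\sup_\sigma P\{\operatorname{err}(\hat\sigma)>c\Delta\}\ge1/3,$$
even when $\kappa$ is known to be zero.

Call a time $t$ *visible* if $\alpha(t)$ is at distance $r$ from some boundary point of $I_r$. Theorem 1 and its proof yield the following.

**Corollary 1.** For each $r>0$, the set of visible times almost surely has Hausdorff dimension $1/2$. Nevertheless, the distributions of $I_r$ under different values of $\sigma$ are mutually singular.

### 2.3 The Edge of the Ink

The first-passage times of $\sigma W(t)+\mu t$, for $\mu>0$, form the inverse Gaussian subordinator. Its Laplace exponent is

$$\Phi_\mu(q)=\frac{2q}{\mu+\sqrt{\mu^2+2\sigma^2q}}.\tag{4}$$

The next result describes the right-hand edge of a nearly straight stroke. In it, $R$ may be any sufficiently small radius.

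**Theorem 2.** Let $\kappa=0$ and fix $t_0\in(0,\tau]$. For all sufficiently small $R$, uniformly in $\sigma$, an extension of the probability space carries a nonnegative process $a(\omega)$, $\omega\ge0$, with the following properties.

(a) The process $a(\cdot)-a(0)$ is a subordinator with exponent $\Phi_{1/R}$.

(b) Outside an event of probability at most $CR^{1/2}$, if $|\theta|\le1/10$ on $[0,t_0]$, then the following holds for all $0\le\omega\le t_0/(2R)$. We have $a(\omega)<t_0$, the point
$$\zeta(\omega)=\alpha(a(\omega))-iRe^{i\theta(a(\omega))}$$
is at distance exactly $R$ from $\alpha([0,t_0])$, and
$$\zeta(\omega)=\zeta(0)+R\int_0^\omega e^{i\theta(a(u))}\,du.$$

Thus $R\omega$ is arc length along the edge, and $a(\omega)$ is the time at which the edge point $\zeta(\omega)$ was drawn. Each jump of $a$ is a hidden piece of the path and produces a corner in the edge. The corners are dense, as in the deterministic examples of Lamb, Rasmussen, and Timperi (2025).

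### 2.4 Estimators

Both of our estimators match an empirical Laplace transform of corner sizes to

$$m_k(\sigma)=\exp\left\{-\int_0^1\frac{4v\,dv}{k+\sqrt{k^2+2\sigma^2v}}\right\},\qquad 0\le k\le1.\tag{5}$$

In particular, $m_0(\sigma)=\exp\{-4\sqrt2/(3\sigma)\}$. The derivative of $m_k$ on $[\sigma_-,\sigma_+]$ is bounded below by a positive constant, uniformly in $k$. To *invert* $m_k$ at $S$ means to take the point of $[\sigma_-,\sigma_+]$ at which $m_k$ is closest to $S$.

The tuning constants $t_0$, $b$, $R_0$, and $N$ below depend only on $\gamma$, $\tau$, $M$, and $\sigma_\pm$. When a prescription cannot be carried out, set $\hat\sigma=\sigma_-$.

*Thin Pens.* Suppose that $R\le R_0$. Let $\mathcal A$ be the class of $C^1$ unit-speed curves on $[0,\tau]$ that start at the origin and satisfy
$$|\theta|\le1/10\ \text{ on }[0,t_0],\qquad |\alpha|\ge10b\ \text{ on }[t_0,\tau].$$
Select any curve in $\mathcal A$ whose ink is within $\delta$ of $\hat I$. Its initial segment is the graph of a function $f$, and the lower edge of the $R$-neighborhood of that segment is the graph of

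$$g(x)=\min_{|x'-x|\le R}\left\{f(x')-\sqrt{R^2-(x'-x)^2}\right\},\qquad b/2\le x\le4b.\tag{6}$$

Let $\vartheta(s)$ be the tangent angle of this edge as a function of its arc length, and put

$$Y(s)=h^{-3}\int_s^{s+Rh}\{h-\vartheta(u+Rh)+\vartheta(u)\}\,du.\tag{7}$$

This measures how much less the edge turns than a circle of radius $R$. Let $S$ be the arc-length average of $\exp(-Y_+)$ over the part of the edge with $b\le x\le2b$. Obtain $\hat\sigma$ by inverting $m_{h/R}$ at $S$.

*Thick Pens.* When $R>R_0$, the convex hull of the image suffices. The support function
$$H(\omega)=\max_t\langle\alpha(t),-ie^{i\omega}\rangle$$
is estimated to within $\delta$ by the support function of $\hat I$ minus $r$. Define

$$Y^H(\omega)=h^{-3}\{H(\omega)-2\cos(h)H(\omega+h)+H(\omega+2h)\},\tag{8}$$

and let $S_N(\omega)$ be the average of $\exp(-Y^H_+)$ over $[\omega,\omega+1/(2N)]$. Compute $S_N$ from the estimated support function, and discard the directions at which it exceeds $\{1+m_0(\sigma_+)\}/2$. Obtain $\hat\sigma$ by inverting $m_0$ at the median of $S_N$ over the remaining directions. This estimator does not use the starting point or direction of the signature.

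The choice of $h$ balances two errors. The edge contains about $1/(Rh)$ independent windows, so the sampling error is of order $\sqrt{Rh}$. An image error of size $\delta$ changes the statistic in each window by order $\delta/h^3$.

### 2.5 An Information Bound

The lower bound in Theorem 1 follows from a bound on the sensitivity to $\sigma$ of every statistic that is stable under image errors.

**Theorem 3.** Let $\kappa=0$, $r\ge0$, and $0<\delta\le1$. Suppose that $F$ maps nonempty compact sets into $[0,1]$ and satisfies $|F(A)-F(B)|\le d_H(A,B)/\delta$. Then, for all $\sigma,\sigma'\in[\sigma_-,\sigma_+]$,
$$|E_\sigma F(I_r)-E_{\sigma'}F(I_r)|\le C|\sigma-\sigma'|/\Delta.$$

## 3. APPLICATION

Consider a forger whose noise level $\sigma'$ differs from the noise level $\sigma$ of the true writer. Given $\delta$-images of a genuine and a questioned signature, both drawn with pens of radius $r$, declare a forgery if the two estimates differ by more than $2C\Delta$. Here $C$ is the constant in Theorem 1(a). The false-positive probability is at most $2\gamma$, and so is the false-negative probability whenever $|\sigma-\sigma'|>4C\Delta$. No template or time warping has to be fitted, and the test works even if the forger reproduces the curvature perfectly.

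No procedure can detect a difference of smaller order. Let $\kappa=0$, and consider any rule for deciding between two known values $\sigma$ and $\sigma'$. Let $\mathcal S$ consist of the compact sets all of whose $\delta$-images lead to the decision $\sigma$, and define $\mathcal S'$ likewise for $\sigma'$. A member of $\mathcal S$ and a member of $\mathcal S'$ are more than $\delta$ apart. Hence $F=\min\{1,d_H(\cdot,\mathcal S)/\delta\}$ equals 0 on $\mathcal S$ and 1 on $\mathcal S'$, and Theorem 3 gives

$$P_\sigma(I_r\notin\mathcal S)+P_{\sigma'}(I_r\notin\mathcal S')\ge1-C|\sigma-\sigma'|/\Delta.\tag{9}$$

Halving $\Delta$ requires dividing $\delta$ by 16 as long as $r\le\delta^{1/4}$. Once $r\ge\delta^{1/4}$, it requires dividing $\delta$ by 128.

## 4. DISCUSSION

The ink determines the noise level, but only through a sparse set of contact points, and this sparsity governs the rate of convergence. Similar questions arise for polymers imaged by a scanning probe, whose tip also acts by dilation (Villarrubia 1997).

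Our results concern worst-case image errors. The upper bound applies to any recording mechanism with Hausdorff error at most $\delta$, but faster rates may be possible under a specific mechanism, such as independent pixel noise. We have assumed a round pen of known radius, and a flat nib would need a separate analysis. The constants have not been optimized, and the estimators have not been tested on real signatures.

## APPENDIX: PROOFS

Throughout, $K$ denotes the Hölder constant of exponent $1/3$ of $\sigma W$ on $[0,\tau]$. Its moments are bounded uniformly in $\sigma$.

### The Contact Process

Let $\psi$ be the $C^1$ function that equals $\sin$ on $[-1,1]$ and is affine on either side. It is strictly increasing and 1-Lipschitz. Let $X$ be continuous on $[0,\infty)$, with $X(0)=0$ and $X(t)\to\infty$. For real $\omega$, let $a(\omega)$ be the largest minimizer of
$$U_\omega(t)=\int_0^t\psi(X(s)-\omega)\,ds.$$

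If $\omega<\omega'$, then $U_\omega-U_{\omega'}$ is strictly increasing, so no minimizer of $U_\omega$ exceeds a minimizer of $U_{\omega'}$. Since limits of minimizers are minimizers, $a$ is nondecreasing and right-continuous, and $a(\omega-)$ is the smallest minimizer of $U_\omega$.

Call $[a(\omega-),a(\omega)]$ the *block* with index $\omega$. At a positive minimizer we have $X=\omega$, so each $t>0$ lies in exactly one block. Its index $\Omega(t)$ is nondecreasing and has an interval as its range, so it is continuous. Put $\Omega(0)=\Omega(0+)$, which is at most 0, and define

$$\phi=X-\Omega,\qquad z(t)=\int_0^t\psi(\phi(s))\,ds.\tag{A.1}$$

The function $\phi$ vanishes at every positive time that is not interior to a block. The integral of $\psi(\phi)$ from the left end of a block is nonnegative within the block and is zero at its right end. Hence $z\ge0$, $z$ vanishes at the ends of all blocks, and the measure $d\Omega$ is carried by $\{\phi=z=0\}$.

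For $\omega\ge0$, put
$$Y_0(\omega)=h^{-3}\int_\omega^{\omega+h}\{a(u+h)-a(u)\}\,du,\qquad l(\omega)=a(\omega+2h)-a(\omega).$$

The first assertion of the next lemma is due to Bertoin (1998) when $\psi$ is linear, and we follow his method.

**Lemma A.1.** Let $X(t)=\sigma W(t)+\mu t$ with $0<\mu\le1/h$. Then $a(\omega)-a(0)$, $\omega\ge0$, is a subordinator with exponent $\Phi_\mu$. Moreover, for every $\Lambda>0$,

$$E\sup_{0\le\omega\le\Lambda}\left|\int_0^\omega\{e^{-Y_0(u)}-m_{\mu h}(\sigma)\}\,du\right|\le C(\sqrt{\Lambda h}+h).\tag{A.2}$$

*Proof.* We use the last-exit theorem (Maisonneuve 1975; Getoor 1979): if a continuous Feller process has an almost surely finite last visit to its starting point, then its path after that time is independent of the time and the path before it.

The time $a(0)$ is the last visit to $(0,0)$ of the Feller process
$$\bigl(U_0(t)-\min_{s\le t}U_0(s),\ X(t)\bigr).$$
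For $\omega\ge0$, let $T_\omega$ be the first time that $X=\omega$. Since $U_\omega$ decreases up to $T_\omega$,

$$a(\omega)=T_\omega+a^*(0),\tag{A.3}$$

where $a^*$ is constructed from $X(T_\omega+\cdot)-\omega$. This process is a copy of $X$, independent of the path up to $T_\omega$. By the last-exit theorem, $X(a(\omega)+\cdot)-\omega$ is therefore independent of the path up to $a(\omega)$, and its law does not depend on $\omega$.

By monotonicity, the path up to $a(\omega)$ determines $a$ on $[0,\omega]$, and the shifted path determines $a(\omega+\cdot)-a(\omega)$. Thus $a$ has stationary independent increments, which are independent of $a(0)$. Taking Laplace transforms in (A.3) and canceling $Ee^{-qa(0)}$ shows that $a(\omega)-a(0)$ has the law of $T_\omega$.

Next,
$$Y_0(\omega)=h^{-3}\int(h-|v-\omega-h|)_+\,da(v).$$
It follows that
$$Ee^{-Y_0(\omega)}=\exp\left\{-2h\int_0^1\Phi_\mu(v/h^2)\,dv\right\}=m_{\mu h}(\sigma).$$
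For each $u\in[0,2h)$, the variables $Y_0(u+2jh)$, $j\ge0$, are iid. Apply Doob's inequality to the centered partial sums of $e^{-Y_0(u+2jh)}$ and integrate over $u$. The remaining part of $[0,\omega]$ has length at most $2h$, so (A.2) follows. ∎

We also need two elementary bounds. First,

$$|e^{-Y}-e^{-Y_0}|\le2\epsilon\qquad\text{if }(1-\epsilon)_+Y_0\le Y\le Y_0.\tag{A.4}$$

This is trivial for $\epsilon>1/2$, and otherwise the difference is at most $\epsilon Y_0e^{-Y_0/2}$. Second, monotonicity of $a$ gives

$$\int_{\omega_1}^{\omega_2}l(\omega)\,d\omega\le2h\,a(\omega_2+2h).\tag{A.5}$$

### Proof of Theorem 2

We construct a path $X$ that is nearly a Brownian motion with drift, and whose blocks are exactly the hidden pieces of the stroke.

*A Drift Functional.* Put $L=R^{7/4}$. For continuous $y$ on $[0,t_0]$ with $y(0)=0$, define
$$\|y\|_*=\sup_{|t-s|\le L}|y(t)-y(s)|,\qquad X_y(t)=t/R+y(t\wedge t_0).$$
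Let $\mathcal K=\{y:\|y\|_*\le L/(3R)\}$. For $y\in\mathcal K$, we have $X_y(t+s)>X_y(t)$ whenever $s\ge L$. A nondegenerate block $[u,v]$ with index $\omega$ satisfies $X_y(u)\ge\omega=X_y(v)$, so its length is less than $L$. Hence the functions (A.1) satisfy
$$|\phi|\le2L/R\le1,\qquad 0\le z\le2L^2/R.$$

Let $y,\tilde y\in\mathcal K$ and $t>0$. Let $u$ be the left end of the block of $X_y$ containing $t$, and let $v$ be the right end of the block of $X_{\tilde y}$ containing $t$. If $u=v$, then $\phi(t)=\tilde\phi(t)=0$. Otherwise,
$$\int_u^v\psi(X_y(s)-\Omega(t))\,ds\ \ge\ 0\ \ge\ \int_u^v\psi(X_{\tilde y}(s)-\tilde\Omega(t))\,ds.$$
Thus $X_y(s)-\Omega(t)\ge X_{\tilde y}(s)-\tilde\Omega(t)$ for some $s$ within $L$ of $t$, which gives $\tilde\phi(t)-\phi(t)\le\|y-\tilde y\|_*$. Also,
$$z(t)=\int_u^t\psi(\phi),\qquad \tilde z(t)\ge\int_u^t\psi(\tilde\phi).$$
By symmetry, we obtain
$$|\phi-\tilde\phi|\le\|y-\tilde y\|_*,\qquad |z-\tilde z|\le L\|y-\tilde y\|_*.$$

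It follows that the function
$$e(y)=\frac{\cos\phi}{R+z}-\frac1R$$
satisfies, at every time in $[0,t_0]$,

$$|e(y)|\le4R^{1/2},\qquad |e(y)-e(\tilde y)|\le3R^{-1/4}\|y-\tilde y\|_*.\tag{A.6}$$

Extend $e$ to all $y$ by taking $\inf_{\tilde y\in\mathcal K}\{e(\tilde y)(t)+3R^{-1/4}\|y-\tilde y\|_*\}$ and truncating at $\pm4R^{1/2}$. This preserves (A.6).

For small $R$ and any path $w$, the map $y\mapsto w+\int_0^\cdot e(y)$ is a contraction with constant $3R^{3/2}\le1/2$. Write its fixed point as $w+\int_0^\cdot\bar e(w)$. Then
$$\|\bar e(w)-\bar e(\tilde w)\|_{L^2}\le CR^{-1/4}\|w-\tilde w\|_*.$$
From now on, $y$ is the fixed point for $w=\theta=\sigma W$.

*The Law of $y$.* The drift $\bar e$ is anticipating. We use a finite-dimensional form of the change-of-variables calculation of Ramer (1974) and Kusuoka (1982).

Let $\pi_n$ be linear interpolation on the $n$th dyadic grid of $[0,t_0]$. Then $\xi=\pi_nW$ is a standard Gaussian vector for the norm $|f|=\|f'\|_{L^2}$. Put
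$$v(\xi)=\sigma^{-1}\pi_n\int_0^\cdot\bar e(\sigma\xi).$$
We have $|v|^2\le CR$, and almost everywhere $|(Dv)f|\le CR^{-1/4}\|f\|_*$ for all $f$ in the range of $\pi_n$. Since $\|f\|_*\le\sqrt L\,|f|$, the operator norm of $Dv$ is at most $1/2$ for small $R$. Taking $f$ to be an independent copy of $\xi$ and using Jensen's inequality gives
$$\|Dv\|_{\rm HS}^2\le CR^{-1/2}E\|W\|_*^2\le CR^{-1/2}L\log(1/L)\le CR.$$

By change of variables and Gaussian integration by parts, the Kullback–Leibler divergence of the law of $\xi+v(\xi)$ from that of $\xi$ is
$$E\left\{\tfrac12|v|^2+\operatorname{tr}Dv-\log\det(I+Dv)\right\}\le E\left\{\tfrac12|v|^2+\|Dv\|_{\rm HS}^2\right\}\le CR.$$
As $n\to\infty$, $\sigma(\xi+v(\xi))$ converges uniformly to $y$. By lower semicontinuity of the divergence and Pinsker's inequality, there is a Brownian motion $W^*$ such that $y=\sigma W^*$ on $[0,t_0]$, except with probability $CR^{1/2}$.

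Let $a$ be constructed from $t/R+\sigma W^*(t)$. Lemma A.1 gives part (a). By Gaussian tail bounds, at a further cost of $CR^{1/2}$ in probability we may assume that $y\in\mathcal K$ and that
$$t/R+\sigma W^*(t)>t_0/(2R)\qquad\text{for all }t\ge t_0.$$
Then, for $\omega\le t_0/(2R)$, $a(\omega)$ is less than $t_0$ and coincides with the minimizer constructed from $X_y$. For the rest of the proof, $a$, $\Omega$, $\phi$, and $z$ refer to $X_y$.

*The Geometry.* On $[0,t_0]$, the fixed-point equation reads

$$X_y=\theta+\beta,\qquad \beta(t)=\int_0^t\frac{\cos\phi}{R+z}\,ds.\tag{A.7}$$

Thus $\theta-\phi=\Omega-\beta$ is continuous and of bounded variation. Define
$$p=\alpha-i(R+z)e^{i(\theta-\phi)}.$$
Since $z'=\sin\phi$,
$$dp=e^{i(\theta-\phi)}\{(e^{i\phi}-i\sin\phi-\cos\phi)\,dt+(R+z)\,d\Omega\}=Re^{i\theta}\,d\Omega.$$
Therefore $p(t)=\zeta(\Omega(t))$ for a Lipschitz curve $\zeta$ on $[\Omega(0),\Omega(t_0)]$ with $\zeta'(\omega)=Re^{i\theta(a(\omega))}$. Evaluating at $t=a(\omega)$ gives the formula for $\zeta$ in the theorem.

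For $s\in[0,t_0]$ and almost every $\omega$,
$$\frac d{d\omega}|\zeta(\omega)-\alpha(s)|^2=2R\int_s^{a(\omega)}\cos\{\theta(t)-\theta(a(\omega))\}\,dt.$$
If $|\theta|\le1/10$, this has the sign of $a(\omega)-s$. The distance is thus smallest at $\omega=\Omega(s)$, where it equals $R+z(s)\ge R$. Since $|\zeta(\omega)-\alpha(a(\omega))|=R$, part (b) follows. ∎

### Increments of Position and Direction

We use standard facts from Malliavin calculus (Nualart 2006, secs. 1.3, 1.5, and 2.1). Let $\mathbb H$ be the Cameron–Martin space, with norm $|v|=\|v'\|_{L^2}$. Let $D_v$ be the derivative with respect to $W$ in the direction $v$, let $D^*$ be the divergence, and let $\|\cdot\|_{1,p}$ be the first-order Sobolev norm. The facts are these:

- The duality relation $E[D_v\Psi]=E[\Psi D^*v]$ holds.
- For $p>1$, $\|D^*v\|_p\le C_p\|v\|_{1,p}$.
- A smooth random vector whose derivative is almost surely surjective has a density.

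For $J=[t,t+\ell]$, write
$$W_J=W-W(t),\qquad w_J(s)=\ell^{-1/2}W_J(t+\ell s)\quad(0\le s\le1),$$
and
$$G_J=\bigl(\theta(t+\ell)-\theta(t),\ e^{-i\theta(t)}\{\alpha(t+\ell)-\alpha(t)\}\bigr)\in\mathbb R\times\mathbb C.$$

**Lemma A.2.** Let $\kappa=0$ and $J\subset[0,\tau]$. Then $G_J$ has a density. Moreover, there is an $\mathbb H$-valued function $u_J$ of $w_J$, zero before $J$ and constant after $J$, such that

$$u_J(t+\ell)=W_J(t+\ell),\qquad\int_Je^{i\theta}(u_J-W_J)\,ds=0,\tag{A.8}$$

and $\|u_J\|_{1,p}\le C_p$ for every $p$, uniformly in $J$ and $\sigma$.

*Proof.* By scaling, we may work on $[0,1]$ with $w=w_J$ and angle $\epsilon w$, where $\epsilon=\sigma\sqrt\ell$ is bounded above. Put
$$f_1=\cos(\epsilon w),\qquad f_2=\epsilon^{-1}\sin(\epsilon w).$$
Let $g_j$ solve $-g_j''=f_j$ with $g_j(0)=g_j(1)=0$, and let
$$\Gamma_{jk}=\int_0^1f_jg_k=\int_0^1g_j'g_k'.$$
Provided that $\Gamma$ is invertible, (A.8) is satisfied by
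$$u(s)=sw(1)+\lambda_1g_1(s)+\lambda_2g_2(s),\qquad(\Gamma\lambda)_j=\int_0^1f_j(s)\{w(s)-sw(1)\}\,ds.$$
The functions $f_j$ and their derivatives with respect to $w$ have uniformly bounded moments. It therefore suffices to bound all negative moments of the least eigenvalue of $\Gamma$.

Let $(x_1,x_2)$ be a unit vector, and put $f=x_1f_1+x_2f_2$, $g=x_1g_1+x_2g_2$, and $\rho=\|f\|_\infty$. Let $K_1$ be one plus the $1/3$-Hölder constant of $w$. On some interval of length $c(\rho/K_1)^3$, the function $f=-g''$ has constant sign and modulus at least $\rho/2$. Hence
$$x^T\Gamma x=\|g'\|_{L^2}^2\ge c\rho^{11}K_1^{-9}.$$

Now $\rho\ge|f(0)|=|x_1|$. If $|x_1|<1/2$, then $|x_2|\ge1/2$, and so $\|f_2\|_\infty\le4\rho$. Continuity of $w$ gives $\|f_2\|_\infty\ge c\min(1,\|w\|_\infty)$. In both cases $\rho\ge c\min(1,\|w\|_\infty)$, and this variable has negative moments of all orders.

Finally, invertibility of $\Gamma$ shows that the derivatives of $G_J$ in the directions $g_1$, $g_2$, and $s\mapsto s$ are linearly independent. Thus $G_J$ has a density. ∎

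### Proof of Theorem 1(a)

The Cameron–Martin formula and the Cauchy–Schwarz inequality give
$$P_{\sigma,\kappa}(B)\le e^{M^2/(2\sigma^2)}P_{\sigma,0}(B)^{1/2}$$
for every event $B$ determined by the curve. Since $\gamma$ is arbitrary, it is enough to take $\kappa=0$ and bound the failure probability by a fixed multiple of $\gamma$. Constants may now depend on $\gamma$. Because $\hat\sigma\in[\sigma_-,\sigma_+]$ and $\Delta\ge\delta^{1/4}$, we may also assume that $\delta$ is small.

*Thin Pens: Choice of Constants.* Choose $t_0<\tau$ so that $|\theta|\le1/10$ on $[0,t_0]$ with probability at least $1-\gamma$.

The curve visits the origin after $t_0$ only if $-e^{-i\theta(t_0)}\alpha(t_0)$ lies on the trace of an independent curve of the form (1). This point has a density by Lemma A.2, and the trace has zero area. Thus $\min_{t\ge t_0}|\alpha(t)|>0$ almost surely. This minimum is continuous in $\sigma$ for fixed $W$, so compactness gives $b\in(0,t_0/10]$ with $P(\alpha\in\mathcal A)\ge1-2\gamma$ for every $\sigma$.

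Choose $R_0<\min(1,b/4)$ so that Theorem 2 applies for $R\le R_0$ with exceptional probability at most $\gamma$. Note that $r\le R$ whenever $R\le R_0$.

*Thin Pens: Stability.* For a curve in $\mathcal A$, both $f$ and the function $g$ in (6) are $1/9$-Lipschitz, and the minimizers in (6) satisfy $|x'-x|\le R/9$. Locally, $g$ is therefore a minimum of functions with second derivative at most $2/R$. Hence $g(x)-x^2/R$ is concave, and $g'$ has total variation at most $1+4d/R$ on an interval of length $d$.

Take two curves in $\mathcal A$ whose inks are within $2\delta$. Their $R$-neighborhoods are also within $2\delta$. For $x\in[b,3b]$, the point $x+ig(x)$ is thus within $2\delta$ of the second $R$-neighborhood. This point has modulus at most $4b$, so only the initial segment of the second curve can be involved. It follows that $g(x)\ge\tilde g(x)-3\delta$. By symmetry, $|g-\tilde g|\le3\delta$ on $[b,3b]$.

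For a smooth function $\Psi$, write
$$\Psi(g')-\Psi(\tilde g')=(g-\tilde g)'\int_0^1\Psi'(ug'+(1-u)\tilde g')\,du.$$
Integration by parts and the variation bound show that the integrals of $\Psi(g')$ and $\Psi(\tilde g')$ over any subinterval of length at most $2R$ differ by at most $C\delta$.

Apply this first with $\Psi(q)=\sqrt{1+q^2}$. Starting from a given abscissa, the points reached after arc lengths $Rh$ and $2Rh$ on the two edges have abscissas within $C\delta$ of each other. Then apply it with $\Psi(q)=\sqrt{1+q^2}\arctan q$, which gives $\int\vartheta\,ds$. We conclude that the two values of (7) at a given abscissa differ by at most $C\delta/h^3=C\Delta$.

Integration by parts also gives $\int_b^{2b}(g'-\tilde g')^2\le C\delta/R$. The two arc-length densities therefore differ in $L^1$ by at most $C(\delta/R)^{1/2}\le C\Delta$. Consequently $|S-\tilde S|\le C\Delta$, and it suffices to analyze $S$ for the true curve.

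*Thin Pens: Accuracy.* Work on the event that $\alpha\in\mathcal A$ and the construction in Theorem 2 succeeds. Since $X_y(a(0))=0$, we have $a(0)<L$ and $\operatorname{Re}\zeta(0)<b$. The real part of $\zeta$ increases at speed at least $.99R$, so it exceeds $3b$ before $\omega=t_0/(2R)$.

The graph of $f$ misses the open disk of radius $R$ about $\zeta(\omega)$ and touches its upper half. Hence $\zeta$ traverses the graph of $g$ over $[b,3b]$. The part over $[b,2b]$ corresponds to an interval $[\omega_1,\omega_2]$ of length at least $b/R$, with $\omega_2+2h\le t_0/(2R)$.

By (A.7), the tangent angle of the edge is $\theta(a(\omega))=\omega-\beta(a(\omega))$. Thus (7) becomes
$$Y=h^{-3}\int_\omega^{\omega+h}\int_{a(u)}^{a(u+h)}\frac{R\cos\phi(t)}{R+z(t)}\,dt\,du.$$
The blocks involved have length at most $l=l(\omega)$. On them, $z\le l$ and $|\phi|\le\min(1,Kl^{1/3}+l/R)$. The integrand lies between $1-\phi^2/2-z/R$ and 1 and is positive. Hence (A.4) applies with
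$$\epsilon=K^2l^{2/3}+2l/R.$$

By (A.5), the average of $l$ over $[\omega_1,\omega_2]$ is at most $CRh$. Jensen's inequality shows that $S$ differs from the average of $e^{-Y_0}$ by at most
$$C\{K^2(Rh)^{2/3}+h\}\le C(1+K^2)\Delta.$$
Now apply (A.2) with $\mu=1/R$ and $\Lambda=t_0/(2R)$, divide by $b/R$, and use Markov's inequality. This gives $|S-m_{h/R}(\sigma)|\le C\Delta$ outside a further event of probability $\gamma$. Inverting $m_{h/R}$ completes the case $R\le R_0$.

*Thick Pens: Classification of Directions.* Suppose now that $R>R_0$, so that $\sqrt h\le C\Delta$. A *maximizer* for $\omega$ is a time at which $H(\omega)$ is attained. Call $\omega$ *flat* if a single endpoint of $[0,\tau]$ is a maximizer for all $\omega'\in[\omega,\omega+1/N]$.

For an integer $j$, put $\theta_\omega=(-1)^j(\theta-\omega-j\pi)$. Then
$$\frac d{dt}\langle\alpha(t),-ie^{i\omega}\rangle=-\sin\theta_\omega(t).$$
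Call $\omega$ *regular* if there are an integer $j$ and multiples $u<v$ of $\tau/N$ such that, for all $\omega'\in[\omega,\omega+1/N]$, a maximizer lies in $[u,v]$ and
$$|\theta_{\omega'}|\le1\ \text{ on }[u,v],\qquad\theta_{\omega'}(u)<0,\qquad\theta_{\omega'}(v)>1/N.$$

For fixed $\omega$ and $\sigma$, the maximizer is almost surely unique. Indeed, for rational $s<t$, condition on $\theta(t)-\theta(s)$ and on the increments of $W$ outside $[s,t]$. By Lemma A.2, $\alpha(t)-\alpha(s)$ still has a density, so the maxima over $[0,s]$ and $[t,\tau]$ almost surely differ. For almost every $\omega$, we also have $\sin(\theta-\omega)\ne0$ at both endpoints.

Let $\sigma_N\to\sigma$, and drive all the curves by the same $W$. If the unique maximizer for $\sigma$ is an endpoint, then the nonzero derivative there makes $\omega$ flat for $\sigma_N$ when $N$ is large. If it is an interior time $t$, choose $j$ with $\theta_\omega(t)=0$. By uniqueness, $\theta_\omega$ takes negative values arbitrarily close to $t$ on the left and positive values arbitrarily close on the right. Maximizers for nearby curves and directions converge to $t$, so $\omega$ is regular for $\sigma_N$ when $N$ is large.

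The directions with an interior maximizer almost surely have positive measure, because the curve is not a line segment. Fubini's theorem, dominated convergence, and compactness of $[\sigma_-,\sigma_+]$ now provide an $N$ with the following property. For every $\sigma$, with probability at least $1-\gamma$, the regular directions have greater measure than the directions that are neither regular nor flat. Fix this $N$, and take $\delta$ small enough that $4h\le1/N$.

*Thick Pens: Accuracy.* Expression (8) is invariant under translations of the curve. Hence $S_N=1$ at flat directions.

To treat regular directions, fix $u$, $v$, and the parity of $j$. By reflection, assume that $j$ is even. Let $X(t)=\theta(u+t)-\theta(u)$ for $t\le v-u$, and continue $X$ by an independent Brownian motion with variance $\sigma^2$ and drift 1. Let $B$ be the event that the continuation never falls $1/N$ below its starting value. This event is independent of the curve and has probability $1-e^{-2/(N\sigma^2)}\ge c$.

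Suppose that $B$ occurs and that $\omega$ is regular with these $u$, $v$, and parity. For $\omega'\in[\omega,\omega+1/N]$, put $\nu=-\theta_{\omega'}(u)\in(0,1]$. Then $t_{\omega'}=u+a(\nu)$ is a maximizer. Moving the origin to $\alpha(t_{\omega'+h})$ gives $H(\omega'+h)=0$ and, almost everywhere,
$$H'(x)=\int_{t_{\omega'+h}}^{t_x}\cos(\theta(t)-x)\,dt.$$
Integrate this from $\omega'+h$ to $\omega'$ and to $\omega'+2h$. If the cosine were replaced by 1, then (8) at $\omega'$ would equal $Y_0(\nu)$. Since $\theta_x(t_x)=0$, the cosine is at least $1-K^2l(\nu)^{2/3}$, and it is positive. By (A.4), (A.5), and Jensen's inequality, $S_N(\omega)$ is within $CK^2h^{2/3}$ of an average of $e^{-Y_0}$ over a subinterval of $[0,1]$ of length $1/(2N)$.

The law of $X$ has a density with respect to that of $\sigma W(t)+t$, and this density is bounded in $L^2$. Apply (A.2) with $\mu=\Lambda=1$, and note that $m_h=m_0+O(h)$. All such averages are within $C\sqrt h$ of $m_0(\sigma)$, outside an event whose probability can be made arbitrarily small by increasing $C$. Divide this probability by $P(B)$ and sum over the finitely many choices of $u$, $v$, and parity. With probability at least $1-\gamma$,
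$$|S_N(\omega)-m_0(\sigma)|\le C\Delta\qquad\text{for every regular }\omega.$$

Replacing $H$ by its estimate changes $S_N$ by at most $4\delta/h^3=4\Delta$. For small $\delta$, all flat directions are therefore discarded and all regular directions are retained. The regular directions form a majority of those retained, so the median is within $C\Delta$ of $m_0(\sigma)$. ∎

### Counting Exposed Intervals

Let $\kappa=0$ and $r\le1$. Let $\mathcal D_j$ be the partition of $[0,\tau]$ into intervals of length $\ell=\tau2^{-j}$. Let $\Pi_j$ be the set of positions of the pen at the grid times, and let $\mathcal G_j$ be the sigma-field generated by $G_J$, $J\in\mathcal D_j$.

If $\ell>r^2/2$, let $V_J$ be the sure event. Otherwise, let $V_J$ be the event that, for some $t\in J$ and one choice of sign,

$$\pm\langle\alpha(s)-\alpha(t),ie^{i\theta(t)}\rangle\ge-(s-t)^2/r\qquad\text{for every grid time }s.\tag{A.9}$$

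This event is determined by $\mathcal G_j$ and $w_J$. Put
$$\mathcal N(\ell)=\min\{\ell^{-1},(r^2\ell)^{-1/2}\}.$$

**Lemma A.3.** Outside $V_J$, we have $\alpha(J)^r\subset\Pi_j^r$. Moreover,
$$\sum_{J\in\mathcal D_j}\|P(V_J\mid w_J)\|_2\le C\mathcal N(\ell).$$

*Proof.* Both claims are trivial unless $\ell\le r^2/2$, which we assume.

Suppose that $x\in\alpha(J)^r\setminus\Pi_j^r$. A point $\alpha(t)$ of $\alpha(J)$ nearest to $x$ has $t$ interior to $J$, and its distance $\rho$ from $x$ lies in $[r-\ell,r]\subset[r/2,r]$. Thus $x=\alpha(t)\mp i\rho e^{i\theta(t)}$. Expanding $|\alpha(s)-x|^2\ge\rho^2$ gives (A.9), which proves the first claim.

*A Persistence Bound.* For $\eta\ge1$ and $\mu\ge0$, define
$$q_n(\eta,\mu)=P\left(\int_0^kW(t)\,dt\ge-\eta k-\mu k^2\ \text{ for }k=1,\dots,n\right).$$
We show that

$$q_n(\eta,\mu)^2\le C\eta(n^{-1/2}+\mu).\tag{A.10}$$

The exponent is that of Sinai (1992b), and the counting argument adapts an idea of Dembo, Ding, and Gao (2013).

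First let $\eta=1$, and let $X$ be a two-sided Brownian motion with drift $2\mu$. With probability at least $cq_n(1,\mu)$, we have
$$X(1)\ge2,\qquad\int_0^1X\ge1,\qquad\int_0^k\{X(1+t)-X(1)\}\,dt\ge-k\quad(k\le n).$$
These inequalities imply that $\int_0^kX\ge k$ for $k=1,\dots,n$.

Call an integer $t$ *marked* if, for all $k=1,\dots,n$, the average of $X$ over $[t,t+k]$ is at least $X(t)+1$ and its average over $[t-k,t]$ is at most $X(t)-1$. By independence and time reversal, each integer is marked with probability at least $c^2q_n(1,\mu)^2$. Marked integers $t<t'$ in $[0,n]$ satisfy $X(t')\ge X(t)+2$. Their expected number is therefore at most
$$1+\tfrac12E\operatorname{osc}_{[0,n]}X\le C(\sqrt n+\mu n).$$
This proves (A.10) for $\eta=1$.

For general $\eta$, retain only those $k$ divisible by $d=\lceil\eta^2\rceil$. Brownian scaling gives
$$q_n(\eta,\mu)\le q_{\lfloor n/d\rfloor}(1,\mu\sqrt d)$$
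when $n\ge d$, and (A.10) is trivial when $n<d$.

*Reduction to (A.10).* Condition on $w_J$, and put $\eta=1+2\operatorname{osc}w_J$. Let $n_-$ and $n_+$ be the numbers of grid intervals to the left and right of $J$. For either sign, (A.9) implies that

$$\int_0^{k\ell}\sin B(x)\,dx\ge-\eta k\sigma\ell^{3/2}-4k^2\ell^2/r,\qquad k=1,\dots,n,\tag{A.11}$$

for both $n=n_-$ and $n=n_+$. In each case, $B$ is, up to sign, the increment process of $\theta$ moving away from $J$. These two processes are independent Brownian motions of variance $\sigma^2$. Writing $p_n$ for the probability of (A.11), we obtain
$$P(V_J\mid w_J)\le2p_{n_-}p_{n_+}\le p_{n_-}^2+p_{n_+}^2.$$

Number the intervals $[0,\ell],[\ell,2\ell],[2\ell,4\ell],\dots$ by $d=0,1,2,\dots$. Call interval $d$ *bad* if the oscillation of $B$ on it exceeds $(2^d\ell)^{1/3}$. A sixth-moment bound shows that this has probability at most $C2^d\ell$.

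Before the first bad interval, $|B(x)|\le C(x+\ell)^{1/3}$, and so $|\sin B(x)-B(x)|\le C(x+\ell)$. Up to that point, (A.11) implies the rescaled inequalities defining $q_k(\eta,\mu)$, with $\mu=C\sqrt\ell/r$. Decompose according to the first bad interval and use independence of increments. For $n\ge1$,
$$p_n\le q_n(\eta,\mu)+C\ell+C\sum_{d\ge1:\,2^{d-1}<n}2^d\ell\,q_{2^{d-1}}(\eta,\mu)\le C\sqrt\eta\,(n^{-1/4}+\sqrt\mu),$$
where we used (A.10) and $n\ell\le\tau$. Hence, for all $n\ge0$,
$$p_n^2\le C\eta\{(n+1)^{-1/2}+\sqrt\ell/r\}.$$
Since $\|\eta\|_2\le C$, summing over $J$ gives $C/(r\sqrt\ell)$, as required. ∎

### Proof of Theorem 3

For $r>1$, the set $I_r$ is a 1-Lipschitz function of $I_1$, so we may assume that $r\le1$. Put $F_n=F(\Pi_n^r)$. This is a bounded continuous function of $(G_J)_{J\in\mathcal D_n}$, and it converges uniformly to $F(I_r)$.

*The Score.* As in Gobet (2001), we represent the score by a divergence. By (A.8),
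$$D_{u_J}G_J=\sigma\,\partial G_J/\partial\sigma,$$
and $u_J$ does not affect the increments over the other intervals of $\mathcal D_n$. Duality gives

$$E_{\sigma'}F_n-E_\sigma F_n=\int_\sigma^{\sigma'}E_s\Bigl[F_n\sum_{J\in\mathcal D_n}D^*u_J\Bigr]\frac{ds}s.\tag{A.12}$$

The identity holds first for smooth functions of the increments with bounded derivatives, and extends to $F_n$ by bounded approximation. It remains to bound the expectation on the right by $C/\Delta$, uniformly in $n$ and the noise level.

If $J$ has halves $J'$ and $J''$, put $v_J=u_{J'}+u_{J''}-u_J$. Then

$$\sum_{J\in\mathcal D_n}u_J=u_{[0,\tau]}+\sum_{j<n}\sum_{J\in\mathcal D_j}v_J.\tag{A.13}$$

The first term contributes at most $C$. By (A.8),

$$v_J=0\ \text{ outside }J,\qquad\int_Je^{i\theta}v_J\,ds=0.\tag{A.14}$$

Fix a level $j<n$ and a number $Q>0$. Split $v_J=v_J^\flat+v_J^\sharp$, where
$$v_J^\flat=\frac{v_J}{1+|v_J|^2/Q^2}.$$
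Both parts satisfy (A.14), and $|v_J^\flat|\le Q$. Put $Z_J=D^*v_J^\sharp$, which is a function of $w_J$. The chain rule and Lemma A.2 give

$$\|Z_J\|_4\le C\|v_J^\sharp\|_{1,4}\le C\min(1,Q^{-2}).\tag{A.15}$$

*The Bounded Part.* Let $v=\sum_{J\in\mathcal D_j}v_J^\flat$. By (A.14), only the interval containing $t$ contributes to
$$D_v\alpha(t)=i\sigma\int_0^te^{i\theta}v\,ds.$$
Since $\|v\|_\infty\le Q\sqrt\ell$, we have $|D_v\alpha(t)|\le CQ\ell^{3/2}$ for all $t$. As a function of the grid positions, $F_n$ is $1/\delta$-Lipschitz in the maximum norm. Mollifying this function and using duality gives

$$|E[F_nD^*v]|\le CQ\ell^{3/2}/\delta.\tag{A.16}$$

*The Remainder.* By (A.14), $D_{v_J^\sharp}G_J=0$. Duality then shows that $E[Z_J\mid G_J]=0$.

Let $\tilde w_J$ equal $w_J$ on $V_J$, and let it equal a fixed extra symbol otherwise. By Lemma A.3, $F_n$ is determined by $\mathcal G_j$ and the censored paths $\tilde w_J$. Given $\mathcal G_j$, the paths $w_J$ are independent. Hence the variables
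$$\tilde Z_J=E[Z_J\mid\mathcal G_j,\tilde w_J]$$
are conditionally independent and centered, and
$$\Bigl|E\Bigl[F_n\sum_JZ_J\Bigr]\Bigr|=\Bigl|E\Bigl[F_n\sum_J\tilde Z_J\Bigr]\Bigr|\le\Bigl(\sum_JE\tilde Z_J^2\Bigr)^{1/2}.$$

Write $p=P(V_J\mid\mathcal G_j)$. If $p\le1/2$, then centering and the Cauchy–Schwarz inequality give
$$E[\tilde Z_J^2\mid\mathcal G_j]=E[Z_J^2\mathbf 1_{V_J}\mid\mathcal G_j]+\frac{(E[Z_J\mathbf 1_{V_J}\mid\mathcal G_j])^2}{1-p}\le2E[Z_J^2\mathbf 1_{V_J}\mid\mathcal G_j].$$
If $p>1/2$, the left side is at most $2pE[Z_J^2\mid G_J]$. Both $Z_J^2$ and $E[Z_J^2\mid G_J]$ are functions of $w_J$, so
$$E\tilde Z_J^2\le4\|Z_J\|_4^2\,\|P(V_J\mid w_J)\|_2.$$
Combining this with (A.15), (A.16), and Lemma A.3, we find that level $j$ contributes at most

$$C\left\{Q\ell^{3/2}/\delta+\min(1,Q^{-2})\sqrt{\mathcal N(\ell)}\right\}.\tag{A.17}$$

*Summation Over Levels.* By (2), $\max(h,r)=R$, so $\mathcal N(h^2)=1/(Rh)=\Delta^{-2}$. With $x=\ell/h^2$, it follows that
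$$\ell^{3/2}/\delta=x^{3/2}/\Delta,\qquad\sqrt{\mathcal N(\ell)}\le\max(x^{-1/2},x^{-1/4})/\Delta.$$
Take $Q=x^{-2}$ when $x\ge1$, and $Q=x^{-1}$ when $x<1$. Then (A.17) is at most $C\Delta^{-1}\min(x^{1/2},x^{-1/4})$. The values of $x$ form a geometric sequence with ratio $1/2$, so the sum over all levels is at most $C/\Delta$. Substitute this into (A.12) and let $n\to\infty$. ∎

### Proof of Theorem 1(b)

Take $\sigma=\sigma_-$ and $\sigma'=\sigma_-+3c\Delta$. Choose $c$ small enough that $\sigma'\le\sigma_+$ and the right side of (9) is at least $2/3$. Apply (9) to the rule that selects whichever value is closer to $\hat\sigma$. A wrong decision entails an error greater than $c\Delta$, so the result holds at one of the two values. ∎

### Proof of Corollary 1

For $\sigma\ne\sigma'$ and small $\delta$, Theorem 1(a) supplies a rule whose sets $\mathcal S$ and $\mathcal S'$ in Section 3 have inner probability at least $1-\gamma$ under the respective laws. These sets have disjoint closures. Since $\gamma$ is arbitrary, the laws are mutually singular.

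For the dimension, equivalence of measures allows us to take $\kappa=0$. A visible interior time satisfies (A.9) with $r$ replaced by $\min(r,1)$, by the expansion used in Lemma A.3. That lemma shows that the expected number of intervals of $\mathcal D_j$ containing a visible time is $O(2^{j/2})$. Thus the dimension is almost surely at most $1/2$.

Conversely, the proof for thick pens shows that, almost surely, some direction is regular for some $N$. Every maximizer is visible. On the corresponding event $B$, the maximizers include a translate of the range of $a$ over a nondegenerate interval.

The range of a subordinator over any nondegenerate interval almost surely has dimension $\liminf_{q\to\infty}\log\Phi(q)/\log q$, where $\Phi$ is its Laplace exponent (Bertoin 1996, sec. III.5). For (4), this equals $1/2$, and the conclusion transfers to our process by absolute continuity. There are only countably many choices of $N$, $u$, $v$, and parity, and each event $B$ has positive probability and is independent of the curve. Hence the dimension is almost surely at least $1/2$. ∎
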